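# The Dimension of Convex Geometric Models for (Temporally) Attributed DL-Lite

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex geometric models interpret concepts and roles as convex regions, and attributed description logics (DLs) let axioms refer to the annotations of facts. Bourgaux, Ozaki and Pan combined the two for Horn DL-Lite without negative role inclusions. We ask how many dimensions the annotations cost in that logic. We assume that variables are safe and that annotation names denote themselves, and we require a convex region for each name and annotation set. We first show that a satisfiable ontology may have no such model in any finite dimension, so their existence theorem does not hold as stated. Existence is recovered by excluding either set variables or open specifiers on right-hand sides. The worst-case dimension is then $2^{\Theta(n^2)}$ for ontologies of size $n$, and $2^{\Theta(n\log n)}$ without projections. For a fixed TBox of this kind, the dimension can be exponential in the data. It is at most linear unless the TBox uses all of projections, object variables and conjunction in positive inclusions. Finally, we consider ground temporal ontologies with closed specifiers, atemporal roles, a fixed vocabulary and $T$ time points. The satisfiable ones have convex models, and the attribute *between* raises the worst-case dimension from polynomial in $T$ to $2^{\Theta(T)}$.

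## 1 Introduction

Geometric models connect knowledge graph embeddings with ontologies. Individuals become vectors, relations become convex regions, and the axioms must hold at every point of the space [7]. Attributed DLs address another aspect of knowledge graphs, namely that facts carry annotations such as sources and dates [2,9,14]. Bourgaux, Ozaki and Pan [3] defined geometric models for attributed and temporally attributed $\text{DL-Lite}^{\mathcal H}_{horn}$. They ground the ontology and then spend one dimension on each element of a finite model.

The dimension is the main resource of an embedding. For plain DL-Lite it is at most linear in the size of the ontology, but grounding an attributed ontology can enlarge it exponentially. This paper asks whether the cost is real: *how many dimensions do attributes require?* Throughout, ontologies have safe variables and no negative role inclusions, and annotation names denote themselves.

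We obtain the following results.

- Some satisfiable attributed ontologies have no convex geometric model of finite dimension. This contradicts [3, Theorem 6], even under a weaker convexity requirement than the one used there. When the least dimension is finite, it has no computable bound.
- Under the weaker requirement, existence holds for *tame* ontologies, which avoid either set variables or open specifiers on right-hand sides. Their worst-case dimension is $2^{\Theta(n^2)}$, and $2^{\Theta(n\log n)}$ without projections.
- One fixed tame TBox needs $2^n-1$ dimensions on $n+1$ facts about a single individual. If a fixed tame TBox lacks projections, object variables, or conjunction in positive inclusions, then linearly many dimensions suffice.
- For ground temporal ontologies with closed specifiers, atemporal roles and finitely many time points, the attributes $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$ need not be excluded as they are in [3]. Over a fixed vocabulary, only $\mathsf{between}$ can make the dimension exponential in the number of time points.

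Section 2 fixes the definitions. Section 3 shows how attributes force large or infinite dimension, and Section 4 treats tame ontologies. Section 5 adds time. Sections 6 and 7 contain related work and concluding remarks. Full proofs are in the appendix.

## 2 Attributed Description Logics and Their Geometric Models

This section recalls the logic of [3] and defines the dimension of an ontology.

### 2.1 Attributed DLs

We use countably infinite sets of concept names, role names, individual names and *annotation names*. The last is denoted $\mathsf{N_a}$. An *annotation set* is a finite set $F\subseteq\mathsf{N_a}\times\mathsf{N_a}$ of attribute-value pairs, and $F.b=\{v\mid(b,v)\in F\}$. A *specifier* is one of:

- a set variable $X$;
- a *closed* specifier $[a_1{:}v_1,\dots,a_k{:}v_k]$;
- an *open* specifier $\lfloor a_1{:}v_1,\dots,a_k{:}v_k\rfloor$.

Here $k\ge0$ and $a_i\in\mathsf{N_a}$. Each $v_i$ is an annotation name, an object variable, or a *projection* $X.b$ with $b\in\mathsf{N_a}$.

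**Syntax.** A *role* $P$ is a role name $R$ or its inverse $R^-$, with $(R^-)^-=R$. A *predicate* $E$ is a concept name or an expression $\exists P$. Assertions have the form $A(a)@S$ or $R(a,b)@S$, where $S$ is closed and variable-free. Concept and role inclusions have the forms
$$E_1@S_1\sqcap\dots\sqcap E_k@S_k\sqsubseteq C\quad(k\ge1)\qquad\text{and}\qquad P@S_1\sqsubseteq Q@S,$$
where $C$ is $E@S$ or $\bot$. An inclusion without $\bot$ is *positive*. An inclusion may have a *prefix* of conditions $X{:}S'$, with $S'$ closed or open.

All inclusions are *safe*: every set variable is one of the specifiers $S_i$ on the left, and every object variable on the right also occurs on the left or in the prefix.

An ontology $\mathcal O=\mathcal T\cup\mathcal A$ consists of a finite set $\mathcal T$ of inclusions (the TBox) and a finite set $\mathcal A$ of assertions (the ABox). Its size $|\mathcal O|$ is the number of symbol occurrences. We write $\mathsf N_{\mathcal O}$ and $\mathsf N_{\mathcal T}$ for the annotation names occurring in $\mathcal O$ and $\mathcal T$.

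**Semantics.** As in the geometric models of [3], the annotation domain is $\mathsf{N_a}$ and annotation names denote themselves. An interpretation $\mathcal I$ with domain $\Delta$ maps individual names into $\Delta$, concept names to sets of pairs $(\delta,F)$, and role names to sets of triples $(\delta,\epsilon,F)$.

An assignment $\mathcal Z$ maps object variables to annotation names and set variables to annotation sets. Under $\mathcal Z$, the value set of a name $v$ is $\{v\}$, that of an object variable $x$ is $\{\mathcal Z(x)\}$, and that of $X.b$ is $\mathcal Z(X).b$. Let $G$ consist of the pairs $(a_i,v)$ with $v$ in the value set of $v_i$. Then:

- $[a_1{:}v_1,\dots,a_k{:}v_k]$ *matches* only $G$;
- $\lfloor a_1{:}v_1,\dots,a_k{:}v_k\rfloor$ matches every annotation set containing $G$;
- $X$ matches only $\mathcal Z(X)$.

The expression $A@S$ denotes the elements $\delta$ such that $(\delta,F)\in A^{\mathcal I}$ for some $F$ matched by $S$. The expression $R@S$ is interpreted likewise, and inverses, $\exists$, $\sqcap$, $\bot$ and assertions have their usual meaning. An inclusion must hold under every $\mathcal Z$ such that $S'$ matches $\mathcal Z(X)$ for each condition $X{:}S'$ in its prefix. We write $E@F$ and $P@F$ when the specifier is the closed one that lists $F$.

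### 2.2 Geometric Models

**Definition 1 (Convex Geometric Model, Dimension).** An $m$-dimensional *convex geometric model* of $\mathcal O$ is a model with domain $\mathbb R^m$ in which $A@F\subseteq\mathbb R^m$ and $R@F\subseteq\mathbb R^{2m}$ are convex for all concept names $A$, role names $R$ and annotation sets $F$. We write $\dim(\mathcal O)$ for the least such $m$, and $\dim(\mathcal O)=\infty$ if there is none.

In [3], a convex geometric interpretation $\eta$ assigns convex regions to open specifiers as well, and combines pairs of vectors by a linear bijection. It is a model of $\mathcal O$ if an associated interpretation $\mathcal I(\eta,\mathsf N^\star_{\mathcal O})$ with domain $\mathbb R^m$ satisfies $\mathcal O$. In that interpretation, each $A@F$ and $R@F$ is empty or, up to the bijection, a region of $\eta$. So it meets Definition 1, and our lower bounds also apply to the models of [3].

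Our upper bounds refer to Definition 1, which does not require open specifiers to denote convex sets. The next example shows why.

**Example 2.** The ontology
$$\{\,R(a,b)@[p{:}u],\quad R(b,a)@[p{:}v],\quad \exists R@X\sqcap\exists R^-@X\sqsubseteq\bot\,\}$$
is satisfiable. Suppose that $R@\lfloor\,\rfloor$ is convex in a model with domain $\mathbb R^m$, and let $\delta$ be the midpoint of $a^{\mathcal I}$ and $b^{\mathcal I}$. Then $(\delta,\delta,F)\in R^{\mathcal I}$ for some $F$, which violates the inclusion. ◁

By [3, Theorem 6], every satisfiable ontology without negative role inclusions should have a convex geometric model in the sense of that paper. Example 2 is a counterexample. The gap is that the proof checks inclusions only under assignments built from $\mathsf N_{\mathcal O}$.

We use two classical facts [12].

- **Helly.** If $N$ convex subsets of $\mathbb R^m$ have no common point but any $N-1$ of them do, then $m\ge N-1$.
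- **Radon.** Any family of at least $m+2$ points of $\mathbb R^m$ can be split into two parts whose convex hulls meet.

## 3 Satisfiability and Finite Dimension

In this section we show that the weaker Definition 1 does not repair the existence theorem. We begin with a TBox $\mathcal T_0$ that turns a chain of $n$ annotation values into a Helly obstruction of size $2^n$.

We read a set of pairs with attributes $\mathsf t$ and $\mathsf f$ as a set of propositional literals. Let $\widehat X$ abbreviate the list $\mathsf t{:}X.\mathsf t,\ \mathsf f{:}X.\mathsf f$. Let $b,b'$ range over $\{\mathsf t,\mathsf f\}$, and let $\bar b$ be the opposite of $b$. The axioms of $\mathcal T_0$ are:

$$
\begin{aligned}
&X{:}\lfloor\mathsf{at}{:}x\rfloor\ \ \big(\mathsf{Val}@X\sqcap\mathsf{Next}@[\mathsf{from}{:}x,\mathsf{to}{:}y]\sqsubseteq\mathsf{Val}@[\widehat X,b{:}y,\mathsf{at}{:}y]\big)&&(1)\\
&\mathsf{Val}@X\sqsubseteq\exists R@[\widehat X]&&(2)\\
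&\exists R^-@\lfloor\,\rfloor\sqsubseteq\mathsf{Lit}@[\,]&&(3)\\
&\mathsf{Lit}@X\sqcap\exists R^-@\lfloor b{:}x\rfloor\sqsubseteq\mathsf{Lit}@[\widehat X,b'{:}x]&&(4)\\
&X{:}\lfloor\bar b{:}x\rfloor\ \ \big(\mathsf{Lit}@X\sqcap\exists R^-@\lfloor b{:}x\rfloor\sqsubseteq\mathsf{Clash}@X\big)&&(5)\\
&\mathsf{Lit}@X\sqcap\mathsf{Clash}@[\widehat X,\mathsf t{:}x]\sqcap\mathsf{Clash}@[\widehat X,\mathsf f{:}x]\sqsubseteq\mathsf{Clash}@X&&(6)\\
&\mathsf{Clash}@[\,]\sqsubseteq\bot&&(7)
\end{aligned}
$$

For distinct annotation names $c_0,\dots,c_n$, let
$$\mathcal A_n=\{\mathsf{Val}(a)@[\mathsf{at}{:}c_0]\}\cup\{\mathsf{Next}(a)@[\mathsf{from}{:}c_{i-1},\mathsf{to}{:}c_i]\mid1\le i\le n\}.$$

**Theorem 3.** *For every $n\ge1$, the ontology $\mathcal T_0\cup\mathcal A_n$ is satisfiable and $\dim(\mathcal T_0\cup\mathcal A_n)\ge2^n-1$.*

*Proof (Sketch).* Each truth valuation of $c_1,\dots,c_n$ gets an $R$-successor, which clashes with every other valuation. In low dimension, Helly's theorem gives a point that clashes with all valuations. At that point, (6) carries out a resolution refutation.

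The chain need not come from the data. Consider the axioms

$$
\begin{aligned}
&\mathsf{Go}@[\mathsf{at}{:}x]\sqsubseteq\mathsf{New}@\lfloor\mathsf{from}{:}x\rfloor&&(8)\\
&\mathsf{New}@X\sqsubseteq\mathsf{Test}@[\mathsf{to}{:}X.\mathsf{to}]&&(9)\\
&\mathsf{Test}@[\,]\sqsubseteq\bot&&(10)\\
&\mathsf{New}@\lfloor\mathsf{from}{:}x,\mathsf{to}{:}y\rfloor\sqsubseteq\mathsf{Next}@[\mathsf{from}{:}x,\mathsf{to}{:}y]&&(11)
\end{aligned}
$$

The open specifier in (8) asks for some annotation set. Axioms (9) and (10) force that set to have a value for $\mathsf{to}$. In this way the logic can quantify existentially over annotation values.

**Theorem 4.**

1. *There is a satisfiable ontology $\mathcal O$ without role inclusions such that $\dim(\mathcal O)=\infty$.*
2. *For satisfiable ontologies $\mathcal O$ without role inclusions, it is undecidable whether $\dim(\mathcal O)$ is finite. No computable function of $|\mathcal O|$ bounds $\dim(\mathcal O)$ whenever it is finite.*

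*Proof (Sketch).* Axioms (8)–(11) extend the chain on request. For the first claim we extend it forever. For the second we extend it once for each step of a counter machine.

One could avoid Theorem 4 by letting variables range only over $\mathsf N_{\mathcal O}$, which is what the proof in [3] establishes. The resulting structures need not be models of $\mathcal O$. The lower bounds in Theorems 3 and 6 hold under that reading too, since their proofs use only such assignments.

## 4 Restricting the Use of Attributes

Axioms (8) and (9) combine an open specifier on the right with a set variable. Removing either feature restores convex geometric models.

**Definition 5 (Tame Ontology).** A TBox or ontology is *tame* if it has no set variable, or has no open specifier on the right-hand side of an inclusion.

**Theorem 6.** *Every satisfiable tame ontology has a convex geometric model in which all non-empty regions $A@F$ and $R@F$ are polytopes. The maximum of $\dim(\mathcal O)$ over satisfiable tame ontologies of size at most $n$ is*

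1. *$2^{\Theta(n^2)}$, and the lower bound needs no object variables;*
2. *$2^{\Theta(n\log n)}$ if projections are excluded, and the lower bound needs no set variables.*

*Proof (Sketch).* For the upper bounds we count the annotation sets that can be derived. For the lower bounds we describe a $k$-digit counter with $O(k)$ symbols and apply Helly's theorem to one region per counter value. The digits are sets of names in the first case and single names in the second.

In applications the TBox is usually small compared with the data. The TBox $\mathcal T_0$ is tame, so fixing a tame TBox does not prevent exponential dimension. However, $\mathcal T_0$ uses projections, object variables, and conjunction in positive inclusions. The next theorem shows that all three are needed.

**Theorem 7.** *Fix a tame TBox $\mathcal T$. Let $\mathcal A$ be a non-empty ABox with $k$ individual names such that $\mathcal T\cup\mathcal A$ is satisfiable. The following hold, with constants depending only on $\mathcal T$.*

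1. *$\dim(\mathcal T\cup\mathcal A)\le2^{O(|\mathcal A|)}$.*
2. *If $\mathcal T$ has no object variables, or has no set variables, then $\dim(\mathcal T\cup\mathcal A)\le k+O(1)$.*
3. *If $\mathcal T$ has no projections, or has no conjunction in its positive inclusions, then $\dim(\mathcal T\cup\mathcal A)=O(|\mathcal A|)$.*

*Proof (Sketch).* Any number of elements that each lie in at most $c$ regions can share $2c+1$ dimensions. This covers item 2 and the projection-free case. Without conjunction, Dickson's lemma shows that a bounded number of anonymous elements can serve all consequences of one assertion.

Item 1 is optimal by Theorem 3. Item 2 does not depend on the number of annotations at all, and it is optimal up to the additive constant.

**Example 8.** Let $\mathcal T=\{A@X\sqcap B@X\sqsubseteq\bot\}$, or the same axiom with $[p{:}x]$ in place of $X$. For each $J\subseteq\{1,\dots,k\}$, assert $A(a_i)@[p{:}c_J]$ if $i\in J$ and $B(a_i)@[p{:}c_J]$ otherwise. This ontology is satisfiable. In a convex geometric model, the two sides of any partition of the individuals have disjoint convex hulls. By Radon's theorem, the dimension is at least $k-1$. ◁

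## 5 Adding Time

The existence result for temporal ontologies in [3, Theorem 12] has two conditions: roles are atemporal, and $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$ do not occur. We keep the first and drop the second, in the following ground setting.

A *ground temporal ontology over $T$ time points* has no variables. Every role carries the specifier $[\,]$. Every concept name carries a closed specifier $[a{:}v]$, where $a$ is a temporal attribute and $v$ is a point or a non-empty subinterval of $\{1,\dots,T\}$, as appropriate for $a$.

Following [3,14], an interpretation gives each concept name $A$ snapshots $A_1,\dots,A_T\subseteq\Delta$, and $A@[\mathsf{time}{:}j]=A_j$. The other attributes denote intersections or unions of snapshots:

| Indices $i$ | $\bigcap_i A_i$ | $\bigcup_i A_i$ |
|---|---|---|
| an interval $[j,j']$ | $\mathsf{during}{:}[j,j']$ | $\mathsf{between}{:}[j,j']$ |
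| an initial segment | $\mathsf{until}{:}j$ $\ (i\le j)$ | $\mathsf{before}{:}j$ $\ (i<j)$ |
| a final segment | $\mathsf{since}{:}j$ $\ (i\ge j)$ | $\mathsf{after}{:}j$ $\ (i>j)$ |

**Definition 9 (Temporal Convex Geometric Model).** A model of a ground temporal ontology $\mathcal O$ with domain $\mathbb R^m$ is a *convex geometric model* if all roles and snapshots are convex, and $A@[a{:}v]$ is convex whenever the attribute $a$ occurs in $\mathcal O$.

**Theorem 10.** *Every satisfiable ground temporal ontology has a convex geometric model. Fix $s\ge1$, and consider such ontologies over $T$ time points with at most $s$ concept and role names and any number of individuals. The largest dimension required is*

1. *$\Theta(T)$ if $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$ do not occur;*
2. *$O(T^{2s+1})$ if $\mathsf{between}$ does not occur;*
3. *$2^{\Theta(T)}$ in general.*

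*The lower bounds need one concept name and no roles.*

*Proof (Sketch).* We group the elements of a model into classes within which the ontology behaves like a Horn theory. A convex combination of elements then follows the last class that it involves. For the exponential lower bound, $\mathsf{between}$ forces every mixture of two individuals to have the history of one of them, and Radon's theorem applies.

The bound in item 3 is exponential in $T$, not in the size of the ontology. In its proof, $\mathsf{between}$ occurs only in assertions that follow from the other assertions. Deleting them gives a logically equivalent ontology of dimension $O(T)$.

## 6 Related Work

**Geometric Models.** Gutiérrez-Basulto and Schockaert [7] turn a finite model of quasi-chained rules into a convex model with one dimension per element. They also use Helly's theorem to obtain a lower bound linear in the number of constants. We reuse that obstruction, with annotations describing exponentially or infinitely many regions. Midpoint arguments like the one in Example 2 appear in [1,3,7]. Later work studies faithful convex models of $\mathcal{ELH}$ [10], box models of DL-Lite [11], and general properties of embedding methods [1]. We know of no earlier dimension lower bound specific to attributed DLs.

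**Attributed Description Logics.** Krötzsch et al. [9] encode counters in annotation sets to prove complexity bounds. They also show that a constructor asking for one or more values of an attribute leads to undecidability. Axioms (8)–(10) simulate such a constructor within the syntax of [3].

**Convex Codes.** The theory of convex codes studies intersection patterns of convex sets. Jeffs [8] bounds the closed embedding dimension of an intersection-complete code in terms of the size of its codewords, using neighbourly polytopes. Lemma 12 adapts that idea to roles and to a few large types. Jeffs also proves exponential lower bounds for open sets, whereas our bounds allow arbitrary convex sets. Franke and Muthiah [6] realize every code by convex sets that need be neither open nor closed. The rule of following the last class in Theorem 10 generalizes their construction. The words used in its lower bound come from the random construction of Erdős and Füredi [5].

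## 7 Conclusion

Attributes can raise the dimension of convex geometric models from linear to exponential. When set variables meet open specifiers on right-hand sides, no finite dimension may suffice. For tame ontologies we determined the worst case, and found three restrictions that each keep the dimension at most linear in the data.

Our temporal results do not cover variables or infinite time lines. We also leave open whether $\mathsf{before}$ and $\mathsf{after}$ can force a dimension superlinear in $T$.

## A Types and Their Embedding

Call an ontology *closed-headed* if no open specifier occurs on the right-hand side of an inclusion.

**Lemma 11.** *Let $\mathcal T$ have no set variables and let $\star\in\mathsf{N_a}\setminus\mathsf N_{\mathcal T}$. Obtain $\mathcal T'$ by replacing every right-hand specifier $\lfloor L\rfloor$ by $[L,\star{:}\star]$. Every model of $\mathcal T'$ is a model of $\mathcal T$. If $\mathcal T\cup\mathcal A$ is satisfiable, so is $\mathcal T'\cup\mathcal A$.*

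*Proof.* The first claim is immediate. For the second, take a model of $\mathcal T\cup\mathcal A$. For every fact with annotation set $F$ and every $G\subseteq F$, add the same fact with annotation set $G\cup\{(\star,\star)\}$.

No closed specifier of $\mathcal T$ matches an added set. An open specifier of $\mathcal T$ matches it only if it matches $F$. So all left-hand sides keep their extensions, and the added facts satisfy the new right-hand sides. ∎

The replacement adds no variable, projection or conjunction, and increases the size by at most a constant factor. It therefore suffices to prove the upper bounds for closed-headed ontologies. Let $\mathcal O=\mathcal T\cup\mathcal A$ be closed-headed in the rest of this section.

An *atom* is an expression $E@F$. An *instance* of an inclusion is obtained by choosing an assignment that satisfies the prefix and replacing each specifier by an annotation set that it matches. For a given assignment, the set on the right is unique. Hence an inclusion is equivalent to the set of its instances. With each role instance $P@F\sqsubseteq Q@F'$, we also count
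$$\exists P@F\sqsubseteq\exists Q@F'\qquad\text{and}\qquad\exists P^-@F\sqsubseteq\exists Q^-@F'$$
among the concept instances. Safety gives the following property.

**(S)** In a positive instance, the annotation set on the right either occurs on the left or comes from a closed specifier of $\mathcal T$. In the second case its attributes are in $\mathsf N_{\mathcal T}$, and each of its values is in $\mathsf N_{\mathcal T}$ or is a value in a set on the left.

For a set $\Gamma$ of atoms, $\mathrm{cl}(\Gamma)$ is its closure under the positive concept instances. A *type* is a set $\Gamma=\mathrm{cl}(\Gamma)$ that does not include the left-hand side of any instance with $\bot$. The atoms true at an element of a model of $\mathcal T$ form a type. The empty set is a type, and so is the intersection of a non-empty family of types.

We say that $A(a)@F$ *asserts* $A@F$ of $a$, and that $R(a,b)@F$ asserts $\exists R@F$ of $a$ and $\exists R^-@F$ of $b$. A *quasimodel* is a finite set of types such that:

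- **(Q1)** for each individual $a$ of $\mathcal O$, some type $t_a$ contains all atoms asserted of $a$;
- **(Q2)** if some type contains $\exists P@F$, then some type contains $\exists P^-@F$.

**Lemma 12.** *Suppose that $\mathcal O$ has a quasimodel in which all but $k$ types have at most $c$ atoms. Then $\mathcal O$ has a convex geometric model of dimension $k+2c+1$. Its non-empty regions $A@F$ and $R@F$ are polytopes, and every atom that belongs to no type of the quasimodel has an empty extension.*

*Proof.* Call the $k$ exceptional types *large* and the others *small*. Choose distinct reals $z_\alpha$, one for each atom $\alpha$. Our space consists of pairs $(x,p)$, where $x\in\mathbb R^k$ is indexed by the large types and $p$ is a real polynomial of degree at most $2c$. With $e_t$ the unit vector of a large type $t$, put
$$v_t=(e_t,0)\ \text{ for large }t,\qquad v_t=\Big(0,\prod_{\alpha\in t}(z-z_\alpha)^2\Big)\ \text{ for small }t.$$
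For each atom $\alpha$, define the linear form
$$\ell_\alpha(x,p)=p(z_\alpha)+\sum_{t\text{ large},\ \alpha\notin t}x_t.$$
Then $\ell_\alpha(v_t)\ge0$, with equality exactly when $\alpha\in t$.

Let $\Pi$ be the convex hull of the points $v_t$, and let $\Pi_\alpha=\{v\in\Pi\mid\ell_\alpha(v)=0\}$. This is a possibly empty face of $\Pi$. For a convex combination $v=\sum_t\lambda_tv_t$ we have
$$\{\alpha\mid v\in\Pi_\alpha\}=\bigcap_{\lambda_t>0}t,$$
which is a type. A point outside $\Pi$ lies in no $\Pi_\alpha$.

Interpret $a$ by $v_{t_a}$, $A@F$ by $\Pi_{A@F}$, and $R@F$ by $\Pi_{\exists R@F}\times\Pi_{\exists R^-@F}$. By (Q2), the two factors are both empty or both non-empty. So every atom $\alpha$ has extension $\Pi_\alpha$. The concept instances hold because the atoms true at each point form a type. A role instance holds because its two associated concept instances hold. The assertions hold by (Q1). ∎

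The *canonical quasimodel* is built as follows. For each individual $a$, take the closure of the atoms asserted of $a$. Then, whenever $\exists P@F$ occurs in a set already taken and $\exists P^-@F$ is not asserted of any individual, add the *witness type* $\mathrm{cl}(\{\exists P^-@F\})$.

**Lemma 13.** *If $\mathcal O$ is satisfiable, this construction yields a quasimodel. Every annotation set in it occurs in $\mathcal A$ or is a subset of $\mathsf N_{\mathcal T}\times\mathsf N_{\mathcal O}$.*

*Proof.* The second claim follows from (S) by induction, and it implies finiteness. Fix a model of $\mathcal O$. By induction, each set taken is included in the type of some element of that model, and so is itself a type. Conditions (Q1) and (Q2) hold by construction. ∎

## B Proof of Theorem 3

Write $\mathsf{Next}(x,y)$ for $\mathsf{Next}@[\mathsf{from}{:}x,\mathsf{to}{:}y]$. Given names $c_1,c_2,\dots$ and a word $\sigma\in\{\mathsf t,\mathsf f\}^i$, put $F_\sigma=\{(\sigma_j,c_j)\mid1\le j\le i\}$.

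**Satisfiability.** For $n\in\mathbb N\cup\{\infty\}$ and distinct names $c_i$, we define an interpretation $\mathcal J_n$. Its elements are $a$ and $d_\sigma$ for all finite words $\sigma$ of length at most $n$. Its facts are the following.

- The element $a$ is in $\mathsf{Next}(c_{i-1},c_i)$ for all integers $1\le i\le n$, and in $\mathsf{Val}@(F_\sigma\cup\{(\mathsf{at},c_{|\sigma|})\})$ for all $\sigma$.
- The pair $(a,d_\sigma)$ is in $R@F_\sigma$.
- The element $d_\sigma$ is in $\mathsf{Lit}@G$ for every $G\subseteq\{\mathsf t,\mathsf f\}\times\{c_1,\dots,c_{|\sigma|}\}$.
- It is in $\mathsf{Clash}@G$ for those $G$ among them that contain $(\bar b,c)$ for some $(b,c)\in F_\sigma$.

Axioms (1)–(5) and (7) hold by inspection. For (6), suppose that $G\cup\{(\mathsf t,c)\}$ and $G\cup\{(\mathsf f,c)\}$ clash with $F_\sigma$ but $G$ does not. Then $F_\sigma$ contains both $(\mathsf f,c)$ and $(\mathsf t,c)$, which is impossible as the $c_i$ are distinct. So $\mathcal J_n$ satisfies $\mathcal T_0$, and it satisfies $\mathcal A_n$ for finite $n$.

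**Lower bound.** The following lemma completes the proof.

**Lemma 14.** *Let $n\ge1$ and let $c_0,\dots,c_n$ be annotation names, not necessarily distinct. Suppose that an $m$-dimensional convex geometric model of $\mathcal T_0$ has a point $\delta$ in $\mathsf{Val}@[\mathsf{at}{:}c_0]$ and in $\mathsf{Next}(c_{i-1},c_i)$ for $1\le i\le n$. Then $m\ge2^n-1$.*

*Proof.* By (1) and (2), $\delta$ has an $R@F_\sigma$-successor $\delta_\sigma$ for every $\sigma$ of length $n$. Let
$$K=\bigcap_{|\tau|\le n}\mathsf{Lit}@F_\tau,\qquad K_\tau=K\cap\mathsf{Clash}@F_\tau.$$
These sets are convex. By (3) and (4), every $\delta_\sigma$ is in $K$. By (5), $\delta_\sigma\in K_\tau$ for every $\tau\ne\sigma$ of length $n$. So any $2^n-1$ of the sets $K_\tau$ with $|\tau|=n$ have a common point.

By (6), $K_{\tau\mathsf t}\cap K_{\tau\mathsf f}\subseteq K_\tau$ whenever $|\tau|<n$. A point common to all $2^n$ sets would therefore lie in $\mathsf{Clash}@[\,]$, contrary to (7). Helly's theorem gives the bound. ∎

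## C Proof of Theorem 4

In a model of (8)–(11), let $\delta$ be in $\mathsf{Go}@[\mathsf{at}{:}c]$. By (8), $\delta\in\mathsf{New}@F$ for some $F$ containing $(\mathsf{from},c)$. By (9) and (10), $F.\mathsf{to}\ne\emptyset$. By (11),
$$\delta\in\mathsf{Next}(c,c')\text{ for some name }c'.\tag{12}$$

**Claim 1.** Let $\mathcal O$ consist of (1)–(11), the assertion $\mathsf{Val}(a)@[\mathsf{at}{:}c_0]$, and the inclusion $\mathsf{Val}@\lfloor\mathsf{at}{:}x\rfloor\sqsubseteq\mathsf{Go}@[\mathsf{at}{:}x]$.

Extend $\mathcal J_n$ to $\mathcal J_n^+$ by putting $a$, for each $0\le i<n$, in
$$\mathsf{Go}@[\mathsf{at}{:}c_i],\qquad\mathsf{New}@[\mathsf{from}{:}c_i,\mathsf{to}{:}c_{i+1}],\qquad\mathsf{Test}@[\mathsf{to}{:}c_{i+1}].$$
Every $\mathcal J_n^+$ satisfies (1)–(11), and $\mathcal J_\infty^+$ is a model of $\mathcal O$.

In any model of $\mathcal O$, repeated use of (12) and (1) yields arbitrarily long chains at $a$. By Lemma 14, $\dim(\mathcal O)=\infty$.

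**Claim 2.** Let $M$ be a deterministic two-counter machine, started in state $s_0$ with both counters zero. In each non-halting state, $M$ either increments a counter, or tests a counter and decrements it if it is non-zero. Whether such a machine halts is undecidable [13].

Write $C_s(z,x_1,x_2)$ for $C_s@[\mathsf{at}{:}z,p_1{:}x_1,p_2{:}x_2]$, with one concept name $C_s$ per state. The ontology $\mathcal O_M$ contains (1)–(11). It asserts $\mathsf{Val}@[\mathsf{at}{:}c_0]$ and $C_{s_0}(c_0,c_0,c_0)$ of $a$. For each non-halting state $s$, it contains $C_s(z,x_1,x_2)\sqsubseteq\mathsf{Go}@[\mathsf{at}{:}z]$.

An increment, a decrement or a successful zero test of the first counter, leading from $s$ to $s'$, contributes respectively
$$
\begin{aligned}
C_s(z,x_1,x_2)\sqcap\mathsf{Next}(z,z')\sqcap\mathsf{Next}(x_1,y)&\sqsubseteq C_{s'}(z',y,x_2),\\
C_s(z,x_1,x_2)\sqcap\mathsf{Next}(z,z')\sqcap\mathsf{Next}(y,x_1)&\sqsubseteq C_{s'}(z',y,x_2),\\
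C_s(z,c_0,x_2)\sqcap\mathsf{Next}(z,z')&\sqsubseteq C_{s'}(z',c_0,x_2).
\end{aligned}
$$
The second counter is treated symmetrically.

Let $n\le\infty$ be the number of steps of $M$, and let $(s_i,u_i,v_i)$ be its configuration after $i$ steps. Note that $u_i,v_i\le i$. Adding the facts $C_{s_i}(c_i,c_{u_i},c_{v_i})$ at $a$ to $\mathcal J_n^+$ gives a model $\mathcal J$ of $\mathcal O_M$.

Now take any model of $\mathcal O_M$. By induction using (12), for every finite $i\le n$ there is a chain $c_0,c_1',\dots,c_i'$ at $a$ such that $a$ is in $C_{s_i}(c_i',c_{u_i}',c_{v_i}')$, where $c_0'=c_0$. By Lemma 14, $\dim(\mathcal O_M)\ge2^i-1$. In particular, the dimension is infinite if $M$ does not halt.

Suppose that $n$ is finite. Replace (8) by the inclusions
$$\mathsf{Go}@[\mathsf{at}{:}c_i]\sqsubseteq\mathsf{New}@[\mathsf{from}{:}c_i,\mathsf{to}{:}c_{i+1}]\qquad(0\le i<n).$$
The resulting ontology is closed-headed, and the types of the elements of its finite model $\mathcal J$ form a quasimodel. Lemma 12 gives a convex geometric model in which $\mathsf{Go}@[\mathsf{at}{:}c]$ is empty unless $c\in\{c_0,\dots,c_{n-1}\}$. This model also satisfies (8).

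So $\dim(\mathcal O_M)$ is finite exactly when $M$ halts, and it is then at least the running time of $M$. Both assertions of Claim 2 follow. ∎

## D Proof of Theorem 6

**Upper bounds.** By Lemma 11, assume that $\mathcal O$ is closed-headed, of size $n$. If $N$ annotation sets occur in the canonical quasimodel, then it has at most $n+2nN$ types. By Lemma 13, $N\le2^{n^2}$.

Without projections, each of these sets occurs in $\mathcal A$ or arises from a closed specifier of $\mathcal T$ by mapping its object variables into $\mathsf N_{\mathcal O}$. Hence $N\le n+n\cdot n^n$. In both cases we apply Lemma 12 with $c=0$, counting all types as large.

**Lower bounds.** Let $k\ge2$ and let $D$ be a finite linear order of *digits*. Write $E(z_1,\dots,z_j)$ for $E@[p_1{:}z_1,\dots,p_j{:}z_j]$, with distinct attributes $p_i$, and write $U$ for $U@[\,]$.

Below we give *digit axioms* that derive the following atoms at every element of $U$:

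- $\mathsf{Dig}(d)$ for all digits $d$;
- $\mathsf{Min}(d)$ and $\mathsf{Max}(d)$ for the least and the greatest digit, respectively;
- $\mathsf S(d,d')$ for all consecutive digits $d<d'$.

Let $\bar u,\bar v,\bar w$ be $k$-tuples of variables and $\bar r,\bar s$ be $(k-1)$-tuples. Let $x^j$ stand for $j$ copies of $x$. Besides the digit axioms, the ontology asserts $U$ of $a$ and contains:

$$
\begin{aligned}
&\mathsf{Min}(x)\sqcap\mathsf{Max}(y)\sqcap\mathsf S(z,z')\sqsubseteq\mathsf{Succ}(z,y^{k-1},z',x^{k-1})\\
&\mathsf{Min}(x)\sqcap\mathsf{Max}(y)\sqcap\mathsf{Dig}(z)\sqcap\mathsf{Succ}(\bar r,y,\bar s,x)\sqsubseteq\mathsf{Succ}(z,\bar r,z,\bar s)\\
&\mathsf{Succ}(\bar u,\bar v)\sqsubseteq\mathsf{Less}(\bar u,\bar v)\qquad\mathsf{Less}(\bar u,\bar v)\sqcap\mathsf{Succ}(\bar v,\bar w)\sqsubseteq\mathsf{Less}(\bar u,\bar w)\\
&\mathsf{Dig}(u_1)\sqcap\dots\sqcap\mathsf{Dig}(u_k)\sqsubseteq\exists R(\bar u)\qquad\exists R^-@\lfloor\,\rfloor\sqsubseteq U\\
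&\exists R^-(\bar u)\sqcap\mathsf{Less}(\bar u,\bar v)\sqsubseteq B(\bar v)\qquad\exists R^-(\bar u)\sqcap\mathsf{Less}(\bar v,\bar u)\sqsubseteq B(\bar v)\\
&\mathsf{Min}(x)\sqcap B(x^k)\sqsubseteq\mathsf{All}(x^k)\qquad\mathsf{All}(\bar u)\sqcap\mathsf{Succ}(\bar u,\bar v)\sqcap B(\bar v)\sqsubseteq\mathsf{All}(\bar v)\\
&\mathsf{Max}(y)\sqcap\mathsf{All}(y^k)\sqsubseteq\bot
\end{aligned}
$$

These axioms have total size $O(k)$.

The lexicographic successor pairs of $D^k$ are the pairs $(w\,d\,\mathit{max}^j,\ w\,d'\,\mathit{min}^j)$, where $d,d'$ are consecutive digits and $|w|+1+j=k$. The first axiom derives the pairs with $w$ empty. The second applies exactly when $j\ge1$, and it prepends a digit to $w$ while decreasing $j$. So the two axioms derive exactly the successor relation, and the next two derive the strict order.

The ontology is satisfiable. Take elements $a$ and $d_u$ for $u\in D^k$. Let $U$, the digit predicates, $\mathsf{Succ}$ and $\mathsf{Less}$ hold at all elements with their intended arguments. Give every element an $R(u)$-edge to $d_u$ for every $u$. Let $B(v)$ hold at $d_u$ when $v\ne u$, and let $\mathsf{All}(v)$ hold at $d_u$ when $v<u$. Neither holds at $a$. This satisfies all axioms.

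In a convex geometric model, $a$ has an $R(u)$-successor for each $u\in D^k$. This successor lies in the convex set $U\cap B(v)$ for every $v\ne u$. A point in all the sets $U\cap B(v)$ would, by induction, lie in $\mathsf{All}(v)$ for every $v$, violating the last axiom. By Helly's theorem, the dimension is at least $|D|^k-1$.

*Digits as names.* Let $D=\{c_1<\dots<c_k\}$. The digit axioms are the $O(k)$ inclusions $U\sqsubseteq\alpha$, one for each required atom $\alpha$. No set variables occur, and the bound is $k^k-1$.

*Digits as sets.* Let $D$ consist of the subsets of $\{c_1,\dots,c_k\}$, ordered as binary numbers in which $c_i$ has weight $2^{i-1}$. A tuple $(d_1,\dots,d_j)$ of digits now stands for the annotation set $\{(p_i,c)\mid i\le j,\ c\in d_i\}$.

In each axiom above, replace each object variable $z$ by a set variable $Z$. That is, replace every $p_i{:}z$ by $p_i{:}Z.p_1$ and add $\mathsf{Dig}@Z$ to the left-hand side. The axioms remain safe, have size $O(k)$, and express the same rules about digits.

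The digit axioms are $U\sqsubseteq\mathsf{Min}@[\,]$, $U\sqsubseteq\mathsf{Dig}_0@[\,]$, $U\sqsubseteq\mathsf{Max}_0@[\,]$ and, for $1\le i\le k$,
$$
\begin{aligned}
&\mathsf{Dig}_{i-1}@X\sqsubseteq\mathsf{Dig}_i@X,&&\mathsf{Dig}_{i-1}@X\sqsubseteq\mathsf{Dig}_i@[p_1{:}X.p_1,\,p_1{:}c_i],\\
&\mathsf{Max}_{i-1}@X\sqsubseteq\mathsf S_i@[p_1{:}X.p_1,\,p_2{:}c_i],&&\mathsf{Max}_{i-1}@X\sqsubseteq\mathsf{Max}_i@[p_1{:}X.p_1,\,p_1{:}c_i],\\
&\mathsf S_{i-1}@X\sqsubseteq\mathsf S_i@X,&&\mathsf S_{i-1}@X\sqsubseteq\mathsf S_i@[p_1{:}X.p_1,\,p_1{:}c_i,\,p_2{:}X.p_2,\,p_2{:}c_i].
\end{aligned}
$$
By induction, $\mathsf{Dig}_i$, $\mathsf{Max}_i$ and $\mathsf S_i$ receive exactly the subsets of $\{c_1,\dots,c_i\}$, the greatest of them, and their consecutive pairs. We take $\mathsf{Dig}=\mathsf{Dig}_k$, $\mathsf{Max}=\mathsf{Max}_k$ and $\mathsf S=\mathsf S_k$. The total size is $O(k)$, no object variables occur, and the bound is $2^{k^2}-1$.

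Both ontologies are closed-headed. Taking $k=\Theta(n)$ proves the theorem. ∎

## E Proof of Theorem 7

By Lemma 11, assume that $\mathcal T$ is closed-headed. "Bounded" means bounded in terms of $\mathcal T$ alone.

**The general bound.** By Lemma 13, the canonical quasimodel uses at most $|\mathcal A|+2^{|\mathcal T|(|\mathcal T|+|\mathcal A|)}$ annotation sets. It therefore has $2^{O(|\mathcal A|)}$ types, and Lemma 12 applies.

**No object variables.** Consider a witness type $\mathrm{cl}(\{\exists P^-@F\})$. Let $\mathcal B$ consist of the sets $F.b$ and $\{b\}$ for $b\in\mathsf N_{\mathcal T}$.

A closed specifier without object variables only takes unions of projections and of names in $\mathsf N_{\mathcal T}$. By induction, every annotation set $G\ne F$ in the type has all its attributes in $\mathsf N_{\mathcal T}$, and each $G.b$ is a union of members of $\mathcal B$. The number of such sets is bounded. The predicates in the type are $\exists P^-$ or are built from names in $\mathcal T$.

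So all witness types have bounded size. Only the at most $k$ types of individuals need be large, and Lemma 12 gives dimension $k+O(1)$.

**No projections, or no set variables.** Suppose that $\mathcal T$ has no projections. Call an annotation set *short* if it has at most $|\mathcal T|$ pairs. Every set matched by a closed specifier of $\mathcal T$ is short. By (S), every set in the canonical quasimodel is short or occurs in $\mathcal A$. Also by (S), $\mathrm{cl}(\{\exists P^-@F\})$ has bounded size when $F$ is short.

Witness types are added only for roles whose names occur in $\mathcal T$, since all atoms for other roles are asserted. So at most $k+2|\mathcal T||\mathcal A|$ types need be large, and Lemma 12 gives dimension $O(|\mathcal A|)$.

If $\mathcal T$ has no set variables, every derived atom has a short annotation set. Moreover, if $\exists P@F$ is asserted, then so is $\exists P^-@F$. By induction, witness types are added only for short sets. The dimension is then $k+O(1)$.

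**No conjunction in positive inclusions.** We build a different quasimodel, with $O(|\mathcal A|)$ types.

Call a pair *foreign* if its attribute is not in $\mathsf N_{\mathcal T}$. A *renaming* $g$ is given by a map $h:\mathsf{N_a}\to\mathsf{N_a}$ that fixes $\mathsf N_{\mathcal T}$ pointwise, and a non-empty finite set $\Phi$ of foreign pairs. It sends $F$ to
$$\{(b,h(v))\mid(b,v)\in F,\ b\in\mathsf N_{\mathcal T}\},$$
with $\Phi$ added if $F$ contains a foreign pair. It acts on atoms through their annotation sets.

*Step 1: renamings map instances to instances.* Given an assignment $\mathcal Z$, let $\mathcal Z'$ be $h\circ\mathcal Z$ on object variables and $g\circ\mathcal Z$ on set variables. For $b\in\mathsf N_{\mathcal T}$ we have $g(F).b=h(F.b)$. So a closed specifier of $\mathcal T$ that matches $G$ under $\mathcal Z$ matches $g(G)$ under $\mathcal Z'$.

The same holds for set variables by definition, and for open specifiers because $g$ preserves inclusion of sets. It therefore also holds for prefix conditions. Consequently $g(\mathrm{cl}(\Gamma))\subseteq\mathrm{cl}(g(\Gamma))$, and $\mathrm{cl}(\Gamma)$ is a type whenever $\mathrm{cl}(g(\Gamma))$ is.

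*Step 2: a finite basis.* Call an atom *realizable* if its concept or role name occurs in $\mathcal T$ and it is non-empty in some model of $\mathcal T$. We show that there is a finite set $\mathcal M$ of realizable atoms such that each realizable atom is sent into $\mathcal M$ by some renaming.

For an atom $E@F$ and a non-empty $I\subseteq\mathsf N_{\mathcal T}$, let $V_I$ be the set of names $v\notin\mathsf N_{\mathcal T}$ such that $\{b\in\mathsf N_{\mathcal T}\mid(b,v)\in F\}=I$. The *kind* of the atom records:

- the predicate $E$ and the set $F\cap(\mathsf N_{\mathcal T}\times\mathsf N_{\mathcal T})$;
- whether $F$ contains a foreign pair;
- which of the sets $V_I$ are non-empty.

Realizable atoms have finitely many kinds. Suppose that $\alpha$ and $\beta$ have the same kind and that $|V_I(\alpha)|\ge|V_I(\beta)|$ for all $I$. Choose $h$ mapping each $V_I(\alpha)$ onto $V_I(\beta)$, and let $\Phi$ be the set of foreign pairs of $\beta$ if there are any. This renaming sends $\alpha$ to $\beta$.

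By Dickson's lemma [4], every subset of $\mathbb N^j$ has finitely many componentwise minimal elements. For each kind, apply this to the vectors $(|V_I|)_I$ of its realizable atoms, and choose one realizable atom for each minimal vector. The chosen atoms form $\mathcal M$.

*Step 3: the quasimodel.* Let $\mathrm{Reach}(\alpha)$ be the least set that contains $\alpha$ and is closed under positive concept instances and under passing from $\exists P@F$ to $\exists P^-@F$. It is finite by (S). Positive instances have a single premise, so if $\alpha$ is realizable, then so is every atom of $\mathrm{Reach}(\alpha)$. By Step 1, $g(\mathrm{Reach}(\alpha))\subseteq\mathrm{Reach}(g(\alpha))$ for every renaming $g$.

For each individual $a$, take the closure $t_a$ of the atoms asserted of $a$. It is a type because $\mathcal T\cup\mathcal A$ is satisfiable. Every asserted atom $\alpha$ whose name occurs in $\mathcal T$ is realizable, so we can choose a renaming $g_\alpha$ with $g_\alpha(\alpha)\in\mathcal M$. For each $\beta\in\mathrm{Reach}(g_\alpha(\alpha))$, take
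$$t_{\alpha,\beta}=\mathrm{cl}\big(\{\gamma\in\mathrm{Reach}(\alpha)\mid g_\alpha(\gamma)=\beta\}\big).$$
Since $\beta$ is realizable, $\mathrm{cl}(\{\beta\})$ is a type. By Step 1, so is $t_{\alpha,\beta}$.

Condition (Q1) is clear. For (Q2), let $\exists P@F$ occur in one of these types. As positive instances have a single premise, it lies in $\mathrm{Reach}(\alpha)$ for some asserted $\alpha$. Then $\gamma=\exists P^-@F$ lies there too. If the name of $\alpha$ occurs in $\mathcal T$, then $\gamma\in t_{\alpha,g_\alpha(\gamma)}$. Otherwise $\gamma$ is itself asserted.

Since $\mathcal M$ is finite and depends only on $\mathcal T$, each asserted atom contributes a bounded number of types. Lemma 12 gives dimension $O(|\mathcal A|)$. ∎

## F Proof of Theorem 10

**Upper bounds.** Let $\mathcal I$ be a model of $\mathcal O$. Let $Q$ consist of the pairs $(A,j)$ with $1\le j\le T$ and the expressions $\exists P$, over the names in $\mathcal O$. Then $q=|Q|\le s(T+2)$.

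A *state* is a subset of $Q$. The state of an element records the snapshots and the sets $\exists P$ that contain it. Let $H$ be the finite set of states occurring in $\mathcal I$.

The *relevant* concepts are the $\exists P$, the snapshots, and the $A@[a{:}v]$ with $a$ occurring in $\mathcal O$. A state determines which relevant concepts hold, and none holds in the empty state. We partition $H$ into classes $H_1,\dots,H_k$ with the following property.

**(∗)** For every non-empty $G\subseteq H_i$, a relevant concept holds in $\bigcap G$ if and only if it holds in every member of $G$.

The partition depends on the case.

1. Without $\mathsf{before}$, $\mathsf{after}$ and $\mathsf{between}$, every relevant concept is a conjunction of members of $Q$. One class suffices.
2. Without $\mathsf{between}$, group the states by recording, for each concept name, the first and last time at which it holds, or that it never holds. Intersections within a class preserve these data, and the data determine all concepts with $\mathsf{before}$ or $\mathsf{after}$. Here $k\le(T^2+1)^s$.
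3. In general, take singleton classes. Here $k\le2^q$.

We work in $(\mathbb R\times\mathbb R^Q)^k$, which has dimension $k(q+1)$. For $h\in H_i$, let $v_h$ be zero outside block $i$. In block $i$ it has first coordinate $1$, followed by the indicator vector of $Q\setminus h$. Let $\Pi$ be the convex hull of these points.

For $v\in\Pi$, let $i$ be its last non-zero block. The state of $v$ consists of the members of $Q$ whose coordinate in block $i$ is zero. Points outside $\Pi$ get the empty state.

If $v=\sum_h\lambda_hv_h$ is a convex combination, then its state is $\bigcap G$, where $G=\{h\in H_i\mid\lambda_h>0\}$. By (∗), a relevant concept holds at $v$ exactly when it holds throughout $G$. Hence every concept inclusion of $\mathcal O$ holds in the state of every point. The same is true of $\exists P\sqsubseteq\exists P'$ and $\exists P^-\sqsubseteq\exists P'^-$ for each role inclusion $P\sqsubseteq P'$ of $\mathcal O$.

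Let $v,v'\in\Pi$ have representations with associated sets $G,G'$. A proper convex combination of $v$ and $v'$ has a representation whose associated set is $G$, $G'$ or $G\cup G'$. So the points at which a relevant concept holds form a convex set.

Interpret the snapshots according to the states. Interpret $R$ as the product of the sets of points whose states contain $\exists R$ and $\exists R^-$, respectively. These two convex sets are both empty or both non-empty, as they are in $\mathcal I$. So they are the actual extensions of $\exists R$ and $\exists R^-$. Finally, interpret each individual by $v_h$, where $h$ is its state in $\mathcal I$. This is a convex geometric model of $\mathcal O$, and $k(q+1)$ gives the three upper bounds.

**The linear lower bound.** For $T\ge2$, take the inclusion $A@[\mathsf{during}{:}[1,T]]\sqsubseteq\bot$ and the assertions $A(a_i)@[\mathsf{time}{:}j]$ for all $i\ne j$ in $\{1,\dots,T\}$. This ontology is satisfiable. In any model, any $T-1$ snapshots have a common point and all $T$ do not. By Helly's theorem, the dimension is at least $T-1$.

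**The exponential lower bound.** Let $r=\lfloor T/2\rfloor$ and $N=\lfloor(4/3)^{r/3}\rfloor$, with $T$ large enough that $N\ge3$. For words in $\{0,1\}^r$, call $w$ a *mixture* of $u$ and $v$ if $w_i=u_i$ whenever $u_i=v_i$.

Choose $N$ words independently and uniformly at random. For three distinct indices, the third word is a mixture of the first two with probability $(3/4)^r$. There are fewer than $N^3\le(4/3)^r$ such triples, so some choice avoids all these events. The words of that choice are distinct, since a word is a mixture of itself and any other word. We obtain a set $W$ of $N$ words such that the only mixtures of $u,v\in W$ that lie in $W$ are $u$ and $v$.

The ontology consists of:

- $A(a_w)@[\mathsf{time}{:}2i-w_i]$ and $A(a_w)@[\mathsf{between}{:}[2i-1,2i]]$, for $w\in W$ and $1\le i\le r$;
- $A@[\mathsf{during}{:}[2i-1,2i]]\sqsubseteq\bot$, for $1\le i\le r$;
- $A@[\mathsf{time}{:}2-w_1]\sqcap\dots\sqcap A@[\mathsf{time}{:}2r-w_r]\sqsubseteq\bot$, for $w\in\{0,1\}^r\setminus W$.

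It is satisfied by letting $A$ hold of each $a_w$ exactly at the asserted times.

In an $m$-dimensional convex geometric model, the set
$$K=\bigcap_{i=1}^rA@[\mathsf{between}{:}[2i-1,2i]]$$
is convex. For each $i$, a point of $K$ lies in exactly one of $A_{2i-1}$ and $A_{2i}$. It thus spells a word $w$, defined by membership in the sets $A_{2i-w_i}$. The last group of axioms forces $w\in W$.

Suppose that two points of $K$ spell $u$ and $v$. The snapshots are convex, so every point on the segment between them spells a mixture of $u$ and $v$. That mixture lies in $W$, so it is $u$ or $v$. Hence, for every $W'\subseteq W$, the points of $K$ that spell a word of $W'$ form a convex set.

The individual $a_w$ spells $w$. So the two sides of any partition of the $N$ individuals have disjoint convex hulls. By Radon's theorem, $m\ge N-1=2^{\Omega(T)}$. ∎
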